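# A short proof of linear convergence of the projection algorithm for inverse quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Trinh and Vuong proved linear convergence of the projection algorithm for inverse quasi-variational inequalities. They assume that the operator is strongly monotone and Lipschitz continuous, that the projections onto the constraint sets depend on the point in a Lipschitz way, and that the parameters satisfy certain inequalities. We give a short, self-contained proof of their theorem. Under its hypotheses, each step is a convex combination of the identity and the contraction that Dey and Reich used to construct the solution. A single Lipschitz estimate therefore gives existence, uniqueness and linear convergence. The same argument removes one parameter inequality and allows larger step sizes.

**KEYWORDS** Inverse quasi-variational inequality; projection algorithm; linear convergence; contraction

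**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 47H09; 49J40

## 1. Introduction

Let $H\neq\{0\}$ be a real Hilbert space, for instance a Euclidean space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Suppose that $f:H\to H$ is given and that $\Phi$ assigns a nonempty closed convex set $\Phi(x)\subseteq H$ to each $x\in H$. The inverse quasi-variational inequality problem (IQVIP) asks for a point $x^*\in H$ with

$$f(x^*)\in\Phi(x^*)\quad\text{and}\quad\langle x^*,y-f(x^*)\rangle\ge 0\quad\forall\,y\in\Phi(x^*).\tag{1}$$

For constant $\Phi$ this is an inverse variational inequality [1]. Constraint sets that vary with $x$ occur in road pricing and in the control of network equilibria [2,3].

By discretizing a first-order dynamical system, Dey and Reich [4] arrived at the projection algorithm

$$x_{n+1}=x_n+\alpha_n\left[P_{\Phi(x_n)}(f(x_n)-\lambda x_n)-f(x_n)\right],\tag{2}$$

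where $\lambda>0$, $\alpha_n>0$ and $P_K$ is the metric projection onto $K$. Their convergence theorem requires the sets $\Phi(x)$ to be translates of one fixed set, and they asked whether this can be relaxed. Trinh and Vuong [3, Theorem 3.1] showed that it can. Their result is restated as Theorem 3.1 below.

The proof in [3] has two stages. It first takes the solution $x^*$ from [4, Theorem 3.2], which is proved by a contraction argument. It then studies the residual $R(x)=f(x)-P_{\Phi(x)}(f(x)-\lambda x)$. An upper bound for $\|R(x)\|$ and a lower bound for $\langle R(x),x-x^*\rangle$ are combined into a cocoercivity inequality, which is inserted into the expansion of $\|x_{n+1}-x^*\|^2$. The later analyses known to us also rest on such a pair of bounds. Hai, Trinh and Vuong [5, Proposition 3.1] use the same pair for an inertial method. Tran [6, Lemma 2.8], following Tran and Le [7], uses a sharper pair to treat schemes that include the projection algorithm, with strong monotonicity required only at a given solution.

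Our main aim is to show that the second stage can be omitted. The contraction in the first stage is $h=I-R/\lambda$, and (2) is exactly

$$x_{n+1}=(1-\lambda\alpha_n)x_n+\lambda\alpha_n h(x_n).\tag{3}$$

The step size conditions of [3] force $\lambda\alpha_n<1/4$. Hence (3) is a convex combination, and the triangle inequality finishes the proof. Our second aim is to read off from this argument a weaker set of parameter conditions.

The mapping $h$ and its Lipschitz estimate are due to Dey and Reich [4, Lemma 3.1 and Theorem 3.2], and we reprove that estimate in full. Iterations of the form (3) go back to Mann [8] and Krasnosel'skii [9], and they are familiar for ordinary quasi-variational inequalities (see, e.g. [10]). The contribution of this note is the observation that these ingredients already yield the whole theorem of [3].

Section 2 collects the two textbook results that we need. Section 3 contains the complete proof. Section 4, on which that proof does not depend, treats larger step sizes and explicit rates.

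## 2. Preliminaries

For constants $L,\gamma>0$, the mapping $f$ is called

- *$L$-Lipschitz continuous* if $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in H$;
- *$\gamma$-strongly monotone* if $\langle f(x)-f(y),x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y\in H$.

When both properties hold, the Cauchy–Schwarz inequality gives $\gamma\le L$.

**Theorem 2.1:** *Let $K\subseteq H$ be nonempty, closed and convex.*

(a) *$p=P_K(z)$ if and only if $p\in K$ and $\langle z-p,y-p\rangle\le0$ for all $y\in K$.*

(b) *Both $P_K$ and $P_K-I$ are $1$-Lipschitz continuous.*

**Proof:** Part (a) is the projection theorem [11, Chapter 3]. For (b), write $z-w=a+b$ with $a=P_K(z)-P_K(w)$. Apply (a) to $z$ with $y=P_K(w)$, and to $w$ with $y=P_K(z)$. The two inequalities add up to $\langle a,b\rangle\ge0$, so $\|a\|^2+\|b\|^2\le\|z-w\|^2$. ■

**Remark 2.1:** Let $\lambda>0$. By (a) with $K=\Phi(x)$, $z=f(x)-\lambda x$ and $p=f(x)$, the solutions of (1) are exactly the points $x$ with $f(x)=P_{\Phi(x)}(f(x)-\lambda x)$.

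**Theorem 2.2 (Banach; see [11, Chapter 1]):** *A mapping $H\to H$ with Lipschitz constant less than $1$ has exactly one fixed point.*

## 3. Linear convergence analysis

The hypotheses below are those of [3, Theorem 3.1]. That theorem is stated in Euclidean space, and its validity in Hilbert space is remarked on in [3, Section 5].

**Theorem 3.1:** *Let $\Phi:H\to2^H$ have nonempty closed convex values, let $f:H\to H$ be $L$-Lipschitz continuous and $\gamma$-strongly monotone, and let $\lambda>0$. Suppose that*

$$\|P_{\Phi(x)}(z)-P_{\Phi(y)}(z)\|\le\kappa\|x-y\|\quad\forall\,x,y,z\in H,\tag{4}$$

$$\theta:=\sqrt{L^2-2\gamma\lambda+\lambda^2}+\kappa<\lambda,\tag{5}$$

$$\eta:=\gamma-\kappa-\tfrac12-\tfrac12L^2-\tfrac12\lambda^2+\lambda\gamma>0,\tag{6}$$

*and that the step sizes satisfy*

$$0<M<\alpha_n<N,\qquad\frac{N^2}{M}<\frac{2\eta}{(2L+\kappa+\lambda)^2}.\tag{7}$$

*Then (1) has a unique solution $x^*$, and for every $x_0\in H$ the iterates (2) converge linearly to $x^*$:*

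$$\|x_{n+1}-x^*\|\le q\|x_n-x^*\|\quad\forall\,n\ge0,\qquad q:=1-M(\lambda-\theta)\in(0,1).$$

**Proof:** Put $\rho=\sqrt{L^2-2\gamma\lambda+\lambda^2}$ and

$$u(x)=f(x)-\lambda x,\qquad h(x)=\tfrac1\lambda\,(P_{\Phi(x)}-I)(u(x)).$$

Then $P_{\Phi(x)}(u(x))-f(x)=\lambda(h(x)-x)$. Thus (2) takes the form (3), and by Remark 2.1 the solutions of (1) are the fixed points of $h$.

For $x,y\in H$ we have

$$\|u(x)-u(y)\|^2=\|f(x)-f(y)\|^2-2\lambda\langle f(x)-f(y),x-y\rangle+\lambda^2\|x-y\|^2\le\rho^2\|x-y\|^2.$$

Hence, by Theorem 2.1(b) and (4),

$$\begin{aligned}\lambda\|h(x)-h(y)\|&\le\|(P_{\Phi(x)}-I)(u(x))-(P_{\Phi(x)}-I)(u(y))\|+\|P_{\Phi(x)}(u(y))-P_{\Phi(y)}(u(y))\|\\&\le(\rho+\kappa)\|x-y\|=\theta\|x-y\|.\end{aligned}\tag{8}$$

Since $\theta<\lambda$, Theorem 2.2 gives a unique fixed point $x^*$ of $h$.

Next, $\eta=\gamma-\kappa-\frac12(1+\rho^2)<\gamma\le L$ and $(2L+\kappa+\lambda)^2\ge8L\lambda$, so (7) gives

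$$\alpha_n<N<\frac{N^2}{M}<\frac1{4\lambda}.\tag{9}$$

In particular $1-\lambda\alpha_n>0$ and $q\in(0,1)$. Subtracting $x^*=(1-\lambda\alpha_n)x^*+\lambda\alpha_nh(x^*)$ from (3) and using (8), we conclude that

$$\|x_{n+1}-x^*\|\le(1-\lambda\alpha_n)\|x_n-x^*\|+\alpha_n\theta\|x_n-x^*\|\le q\|x_n-x^*\|.\tag{10}$$

■

**Remark 3.1:** The argument up to the construction of $x^*$ is the existence proof of [4], which the proof in [3] also needs and uses by citation. The convergence argument in [3, (11)–(18)] is replaced by (9) and (10).

## 4. Consequences and examples

### 4.1. *Larger step sizes*

The number $\eta$ served only to bound the steps in (9). We can therefore drop (6) and bound the steps directly.

**Corollary 4.1:** *Keep the hypotheses of Theorem 3.1 except (6) and (7). Then (1) has a unique solution $x^*$, and for any positive step sizes*

$$\|x_{n+1}-x^*\|\le\big(|1-\lambda\alpha_n|+\theta\alpha_n\big)\|x_n-x^*\|.\tag{11}$$

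*The iterates converge linearly to $x^*$ whenever $0<M\le\alpha_n\le N<2/(\lambda+\theta)$ for all $n$. The factor in (11) is smallest at $\alpha_n=1/\lambda$, where it equals $\theta/\lambda$.*

**Proof:** Neither (6) nor (7) was used to prove (8) or to construct $x^*$. The first inequality in (10), with $|1-\lambda\alpha_n|$ in place of $1-\lambda\alpha_n$, holds for every $\alpha_n>0$. This is (11). The other claims follow from

$$|1-\lambda\alpha|+\theta\alpha=\max\{1-(\lambda-\theta)\alpha,\ (\lambda+\theta)\alpha-1\}.$$

Indeed, the first entry decreases in $\alpha$, the second increases, and they agree at $\alpha=1/\lambda$. On $[M,N]$ their maximum is at most $\max\{1-(\lambda-\theta)M,\,(\lambda+\theta)N-1\}<1$. ■

Since $2/(\lambda+\theta)>1/\lambda$, comparison with (9) shows that the upper limit on the steps has grown by a factor of more than four. For constant $\Phi$, the step $1/\lambda$ is that of the projection method in [1]; see also [4, Remark 6.2].

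**Example 4.1:** Take $H=\mathbb R$, $0<\kappa<\lambda$, $f(x)=\lambda x$ and $\Phi(x)=\{s\kappa x\}$ with $s\in\{-1,1\}$. Then $L=\gamma=\lambda$, $\theta=\kappa$ and $x^*=0$. With a constant step $\alpha$, algorithm (2) reads

$$x_{n+1}=(1-\lambda\alpha+s\theta\alpha)x_n.$$

If $s$ is chosen so that $s(1-\lambda\alpha)\ge0$, then (11) is an equality. If $s=-1$ and $\alpha=2/(\lambda+\theta)$, then $x_{n+1}=-x_n$. So neither the factor nor the upper step limit in Corollary 4.1 can be improved in terms of $\lambda$ and $\theta$ alone. Moreover, $\eta=\lambda-\kappa-\frac12$ here. When $\lambda-\kappa\le\frac12$, condition (6) fails but the corollary still applies.

### 4.2. *The rate obtained by Trinh and Vuong*

The statement of [3, Theorem 3.1] specifies no rate, but its proof gives one [3, (16) and Remark 3.1]. For completeness we recover that rate too, by grouping the terms of (2) differently.

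**Proposition 4.2:** *Under the hypotheses of Theorem 3.1,*

$$\|x_{n+1}-x^*\|^2\le\big(1-2\eta\alpha_n+(2L+\kappa+\lambda)^2\alpha_n^2\big)\|x_n-x^*\|^2.\tag{12}$$

**Proof:** Write $\alpha=\alpha_n$ and $p(x)=P_{\Phi(x)}(u(x))$. One step of (2) applies the mapping $(I-\alpha f)+\alpha p$, which fixes $x^*$. The computation (8), with $P_{\Phi(x)}$ in place of $P_{\Phi(x)}-I$, shows that $p$ is $\theta$-Lipschitz continuous. Expanding the square as we did for $u$ shows that $I-\alpha f$ has Lipschitz constant

$$\sigma=\sqrt{1-2\gamma\alpha+L^2\alpha^2}\le1+L\alpha.$$

Hence $\|x_{n+1}-x^*\|\le(\sigma+\theta\alpha)\|x_n-x^*\|$, and

$$(\sigma+\theta\alpha)^2\le\sigma^2+2\theta\alpha(1+L\alpha)+\theta^2\alpha^2=1-2(\gamma-\theta)\alpha+(L+\theta)^2\alpha^2.$$

Finally, $\gamma-\theta=\eta+\frac12(1-\rho)^2\ge\eta$, and $L+\theta\le2L+\kappa+\lambda$ because $\rho\le L+\lambda$. ■

The intermediate constants $\gamma-\theta$ and $L+\theta$ are those of the residual bounds in [6, Lemma 2.8].

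**Example 4.2:** Consider any problem with $L=2.2$, $\gamma=2$ and $\kappa=1$, and take $\lambda=2$. These are the values used in [3, Section 3]. Then $\eta=0.08$ and $\theta=1+\sqrt{0.84}\approx1.917$. Condition (7) keeps the steps below $0.003$, and the best factor for $\|x_n-x^*\|$ guaranteed by (12) is about $0.99994$. Corollary 4.1 allows every constant step in $(0,0.51]$ and guarantees the factor $\theta/\lambda\approx0.958$ at $\alpha_n=0.5$.

## 5. Conclusion

Under the hypotheses of Trinh and Vuong, the projection algorithm is a relaxed fixed point iteration for the contraction of Dey and Reich. Its linear convergence thus follows from the estimate that already gives existence and uniqueness. For strongly monotone, Lipschitz continuous $f$, conditions (4) and (5) suffice whenever the steps stay in a compact subinterval of $(0,2/(\lambda+\theta))$.
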